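# Unconstrained 0–1 Quadratic Programming: How Few Local Minima Can a Formulation Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from below the worst-case number of integer local minima of continuous formulations of the 0–1 quadratic problem in $n$ variables. The formulations considered have a fixed feasible set and an objective which depends affinely on the coefficients; they may be nondifferentiable and may use additional variables. We show that every such formulation either has $2^n/n^{O(s)}$ local minima on some instance, or contains global optimality in $s$ variables as a special case of local optimality, for any $s\ge 2\ln(2n)$. Hence, if local minima can be recognized in polynomial time and $\mathrm{NP}\not\subset\mathrm{P/poly}$, then for every $\varepsilon>0$ and infinitely many $n$ some instance has $2^{n-n^\varepsilon}$ local minima, all far from optimal in value. Without any complexity assumption, we prove that a differentiable concave formulation of this kind over a polytope with $m$ facets has $2^n/(mn)^{O(1)}$ local minima on some instance. This is best possible up to the constant in the exponent.

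**Key words.** 0–1 quadratic programming, concave programming, local minimum, extended formulation.

## 1. Introduction

We consider the problem

$$(P)\qquad \mathrm{Min}\Big\{f(y)=\sum_{j}c_jy_j+\sum_{j<k}c_{jk}y_jy_k \;\Big/\; y\in\{0,1\}^n\Big\}.$$

It can be turned into a continuous problem in many ways, for instance by Rosenberg's multilinear relaxation [23] or by a concave penalty. Michelon [13] introduced piecewise linear formulations and proved that their integer local minima are among those of the classical penalty. He proposed to rank concave formulations by their number of local minima. This raises the question of how small that number can be made.

Answers are known for particular constructions. The relaxation of Banerjee–Mahapatra–Chaudhury [3] has exactly the minima for single flips, and the simplex encoding of Miri–Emami–Wang [14] has $2^n$ local minima. Spink [25] determined the largest number of strict optima for single flips, and Hastings [7] built instances with many optima for several flips.

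General results are known in the extreme case where only optimal points remain. Papadimitriou–Steiglitz [19] showed, for the traveling salesman problem, that such neighborhoods are hard to search. Linear and semidefinite descriptions of $(P)$ must be large [5, 10, 22]. Local optimality is also hard for certain nonconvex programs [1, 16, 21]. These results do not exclude a compact formulation whose local minima are easy to recognize and number, say, at most $1.1^n$.

The purpose of this paper is to exclude this for all formulations with a fixed feasible set and an objective affine in the coefficients, in the sense of Section 2. The main result is a dichotomy (Theorem 4.1): a formulation which removes all but a tiny fraction of the $2^n$ candidates contains an exact description of global optimality in fewer variables. With its variant for linear tests, it gives the following worst-case counts.

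| Local optimality is decided by | Local minima on some instance | Theorem |
|---|---|---|
| a polynomial algorithm, if $\mathrm{NP}\not\subset\mathrm{P/poly}$ | $2^{n-n^\varepsilon}$, for infinitely many $n$ | 4.2 |
| a semidefinite system of size $m$, affine in $f$ | $2^n/(mn)^{O(\log n)}$ | 4.3 |
| a linear system with $m$ inequalities, affine in $f$ | $2^n/(mn)^{O(1)}$ | 5.3 |

The second line uses the semidefinite lower bound of Pelleriti [22]. The third is self-contained, and is matched, up to the constant in the exponent, by enumerating $\log_2 m$ variables. It contains the exponential bound of Fiorini et al. [5], with a weaker constant, as the case of a single local minimum. In Section 6 we apply it to concave formulations.

Two devices in the proofs are borrowed. We expose one random column at a time, as is done with weights in the isolation lemma [15]. We find a hard problem inside a large family through the Sauer–Shelah lemma, as in [18].

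## 2. Formulations and Optimality Tests

Let $n\ge 3$. A polynomial of degree at most two, viewed as a function on $\{0,1\}^n$, is called an *instance*. We ignore additive constants and identify an instance with its coefficients $(c_j,c_{jk})$. We only need the open convex set

$$\mathcal D=\{f \;/\; 0<c_{jk}<1,\ |c_j|<1\}.$$

An instance is *without ties* if its $2^n$ values are distinct. Such instances form a dense open set.

DEFINITION 2.1. A *formulation* consists of a topological space $\Omega$, points $v(x)\in\Omega$ for $x\in\{0,1\}^n$, and functions $F_f:\Omega\to\mathbb R$ for $f\in\mathcal D$, such that

(i) $F_f(v(x))=f(x)$, with $f$ written as in $(P)$;

(ii) $f\mapsto F_f(\omega)$ is affine for every $\omega\in\Omega$;

(iii) if $x$ minimizes $f$, then $v(x)$ is a local minimum of $F_f$.

Rosenberg's relaxation and the problems $(Q)$, $(DCP)$, $(SLCP)$ and $(CMP)$ of [13] are formulations. Some of them depend on the signs of the nonlinear coefficients, but these signs are constant on $\mathcal D$.

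DEFINITION 2.2. A *test* is a family $K=(K_x)_{x\in\{0,1\}^n}$ of convex subsets of $\mathcal D$ such that $f\in K_x$ whenever $x$ minimizes $f\in\mathcal D$. The point $x$ is *stable* for $f$ if $f\in\operatorname{int}K_x$. We denote by $N(K)$ the largest number of stable points of an instance.

A formulation defines the test

$$K_x=\{f\in\mathcal D\;/\;v(x)\text{ is a local minimum of }F_f\}.$$

This set is convex, because a common local minimum of two functions is a local minimum of their convex combinations. Optimality in a neighborhood which does not depend on $f$, however large, is a test too.

Stable points remain stable under small perturbations of $f$. Hence $N(K)$ is attained by a rational instance without ties, and the local minima we count have pairwise distinct values. The minimizer of such an instance is stable, so $N(K)\ge1$.

A test has *linear size* at most $m$ if each $K_x$ equals $\mathcal D\cap\Pi_x$, where $\Pi_x$ is the projection of a set defined by $m\ge1$ linear inequalities and any number of linear equations. *Semidefinite size* is defined likewise, with one linear matrix inequality of order $m$ in place of the $m$ inequalities. The systems for different $x$ may be unrelated.

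EXAMPLE 2.3. Let $f\in K_x$ mean that $x$ cannot be improved by changing its first $k$ coordinates. This takes $2^k-1$ inequalities, and an instance without ties passes at exactly $2^{n-k}$ points. So for $1\le m<2^n$ there is a test of linear size at most $m$ with $N(K)\le 2^{n+1}/m$.

## 3. Instances with Many Stable Points

Fix a test $K$. Let $r=\lfloor n/2\rfloor$ and $L=\{x\in\{0,1\}^n/\sum_j x_j=r\}$, so that $|L|\ge2^n/(n+1)$. Put

$$f_0(y)=\frac1{2n}\Big(\sum_jy_j-r\Big)^2 .$$

Its coefficients are $c_{jk}=1/n$ and $c_j=(1-2r)/(2n)$. Call a quadratic function $g$ *small* if $|g|<1/(4n)$ on $\{0,1\}^n$. Each coefficient of $g$ is a signed sum of at most four of its values, so $f_0+g\in\mathcal D$ when $g$ is small.

Let $\Gamma=\{0,\dots,q-1\}^R$, and let $A$ be a matrix with columns $a_1,\dots,a_n\in\Gamma$. For $x\in L$ define

$$f_{A,x}(y)=f_0(y)+t_A\|Ay-Ax\|^2,$$

where $t_A>0$ is chosen so that the last term is small for every $x$. This instance depends on $x$ only through $Ax$. It is nonnegative, with zero set

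$$Z=\{y\in L\;/\;Ay=Ax\}.$$

For an index $i$, put $\sigma=1-2x_i$ and

$$u(y)=\sigma(y_i-x_i)\in\{0,1\},\qquad z(y)=-\sigma\sum_{j\ne i}a_j(y_j-x_j)\in\mathbb Z^R .$$

Then

$$y\in Z\ \Rightarrow\ z(y)=u(y)\,a_i. \tag{3.1}$$

Let $\mathcal H$ be the set of real polynomials $h(u,z)$ of degree at most two, with $h(0,0)=0$, such that the instance $f_0(y)+h(u(y),z(y))$ belongs to $K_x$. Define

$$W(x,i,A)=\{w\in\Gamma\;/\;h(1,w)\ge0\ \text{ for all } h\in\mathcal H\}.$$

Note that neither $\mathcal H$ nor $W(x,i,A)$ depends on the column $a_i$.

LEMMA 3.1. *If $a_i\notin W(x,i,A)$ for every $i$, then $x$ is stable for $f_{A,x}$.*

*Proof.* For each $i$, choose $h_i$ in the corresponding set $\mathcal H$ with $h_i(1,a_i)<0$, and put $g_i(y)=h_i(u(y),z(y))$. Let $y\in Z$. By (3.1), $g_i(y)=0$ if $y_i=x_i$, and $g_i(y)<0$ otherwise. The average $g$ of the $g_i$ therefore vanishes at $x$ and is negative on $Z\setminus\{x\}$. By convexity, $f_0+g\in K_x$.

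For small $\theta>0$, consider

$$f'=\frac{f_{A,x}-\theta(f_0+g)}{1-\theta}.$$

It belongs to $\mathcal D$, which is open. It vanishes at $x$. It is positive on $Z\setminus\{x\}$, where $f_{A,x}=f_0=0$, and it is positive outside $Z$, where $f_{A,x}>0$. So $x$ is the unique minimizer of $f'$ and of all nearby instances, which gives $f'\in\operatorname{int}K_x$. Hence

$$f_{A,x}=(1-\theta)f'+\theta(f_0+g)\in\operatorname{int}K_x.\qquad\square$$

LEMMA 3.2. *Suppose that $|W(x,i,A)|\le|\Gamma|/(2n)$ for all $x\in L$, $i$ and $A$. Then, for every $X\subset L$, some instance has at least $\frac12|X|\,(nq/2)^{-R}$ stable points in $X$.*

*Proof.* Draw the columns independently and uniformly from $\Gamma$. Conditioning on the other columns, we see that $a_i\in W(x,i,A)$ has probability at most $1/(2n)$. By Lemma 3.1, each $x\in X$ is stable for $f_{A,x}$ with probability at least $1/2$. Fix $A$ for which this holds for at least half of $X$.

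On $L$, each coordinate of $Ax$ takes at most $r(q-1)+1\le nq/2$ values. So there are at most $(nq/2)^R$ distinct instances $f_{A,x}$, and one of them is as required. □

## 4. Few Local Minima Make Local Optimality Hard

Let $\mathcal B_s$ be the set of multilinear polynomials $p$ of degree at most two in $s$ variables, with $p(0)=0$, whose coefficients have absolute values summing to at most 1. Deciding whether $p\ge0$ on $\{0,1\}^s$ is deciding whether the origin is a global minimum. Put

$$\hat p(z)=p(z)+2\sum_{j=1}^s z_j(z_j-1).$$

THEOREM 4.1. *Let $K$ be a test and $s\ge 2\ln(2n)$ an integer. At least one of the following holds.*

(a) *For every $X\subset L$, some instance has at least $|X|/(2n^{4s})$ stable points in $X$. In particular, $N(K)\ge 2^n/n^{4s+2}$.*

(b) *There are $x\in L$ and $B\in\{0,\pm1\}^{s\times n}$ such that the affine map*

$$\Phi(p)=f_0(y)+n^{-5}\,\hat p\big(B(y-x)\big)$$

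*sends $\mathcal B_s$ into $\mathcal D$ and satisfies, for all $p\in\mathcal B_s$,*

$$p\ge0\text{ on }\{0,1\}^s\iff\Phi(p)\in K_x .$$

*Proof.* Every $x$ is the unique minimizer of some instance in $\mathcal D$: take $c_j=\frac12-x_j$ and very small $c_{jk}$. So (a) holds when $s>n/4$, since it then asks for at most one point. Assume $s\le n/4$, which forces $n>4$, and suppose that (a) fails.

Apply Lemma 3.2 with $q=2$ and $R=4s$. Some $W=W(x,i,A)$ satisfies

$$|W|>\frac{2^R}{2n}\ge 2^R\exp(-s/2)\ge\sum_{j\le s}\binom Rj ,$$

where the last step is Hoeffding's inequality. By the Sauer–Shelah lemma [24], there is a set $T$ of $s$ coordinates such that $\{w_T/w\in W\}=\{0,1\}^s$. Define $B$ by $z(y)_T=B(y-x)$.

Since $|z_j(y)|\le n-1$, we have $|\hat p(z(y)_T)|\le(2s+1)n^2\le n^3$. So the term added to $f_0$ is small and $\Phi(p)\in\mathcal D$.

Suppose that $p\ge0$ on $\{0,1\}^s$. We claim that $\hat p\ge0$ on $\mathbb Z^s$. Let $z\in\mathbb Z^s\setminus\{0,1\}^s$ and $\mu=\max_j|z_j|$, so that $p(z)\ge-\mu^2$. All terms $z_j(z_j-1)$ are nonnegative. If $\mu\ge2$, one of them is at least $\mu(\mu-1)\ge\mu^2/2$. If $\mu=1$, some $z_j$ equals $-1$ and its term equals 2. This proves the claim. Thus $\Phi(p)$ is nonnegative and vanishes at $x$, so $\Phi(p)\in K_x$.

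Conversely, let $\Phi(p)\in K_x$. Then $h(u,z)=n^{-5}\hat p(z_T)$ belongs to $\mathcal H$. Hence $p(w_T)=\hat p(w_T)\ge0$ for every $w\in W$, that is, $p\ge0$ on $\{0,1\}^s$. □

We first apply this to tests which can be carried out efficiently. Here the local minima can also be made poor.

THEOREM 4.2. *There is an absolute constant $\kappa>0$ with the following property. Assume $\mathrm{NP}\not\subset\mathrm{P/poly}$. Let a test be given for each $n$, and suppose that $f\in K_x$ can be decided in polynomial time for rational $f\in\mathcal D$. Then, for every $\varepsilon>0$ and infinitely many $n$, some rational instance $f$ without ties has at least $2^{n-n^\varepsilon}$ stable points $x$ such that*

$$f(x)-\min f>\kappa\,(\max f-\min f). \tag{4.1}$$

*Proof.* Consider pairs $(G,t)$, where $G$ is a graph with edge set $E\neq\emptyset$ and $0\le t\le|E|$ is an integer. Call a pair *low* if every cut has at most $t$ edges, and *high* if some cut has at least $t+4\kappa|E|$ edges. For a suitable $\kappa>0$, distinguishing low from high pairs is NP-hard [2, 20].

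We may assume $\varepsilon\le1$. Let $n$ be large and $s=\lfloor n^{\varepsilon/3}\rfloor$. For a graph on $s-1$ vertices with degrees $d_j$, put

$$p(z_0,z)=tz_0-\mathrm{cut}(z)+(1-z_0)\sum_jd_jz_j,\qquad \mathrm{cut}(z)=\sum_{jk\in E}(z_j+z_k-2z_jz_k).$$

For $z_0=0$ this is twice the number of edges inside the support of $z$. For $z_0=1$ it is $t-\mathrm{cut}(z)$. Thus $p(0)=0$ and $-|E|\le p\le2|E|$. Low pairs give $p\ge0$, and high pairs give $\min p\le-4\kappa|E|$.

For each $x\in L$, fix a position $j_0$ where $x$ is 1 and distinct positions $j_1,\dots,j_{s-1}$ where $x$ is 0. Define

$$\varphi_{x,G,t}(y)=\frac{p(1-y_{j_0},y_{j_1},\dots,y_{j_{s-1}})}{8|E|}+\frac{f_0(y)}{n^2}.$$

The first term has nonnegative quadratic coefficients, and all its coefficients are at most $1/4$ in absolute value. So $\varphi_{x,G,t}\in\mathcal D$. For a low pair it is minimized by $x$, and hence lies in $K_x$. There are three cases.

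*Case 1: alternative (b) holds.* Given $x$ and $B$, we scale $p$ into $\mathcal B_s$, and one call to the test distinguishes low from high pairs.

*Case 2: for some $x\in L$, no high pair has $\varphi_{x,G,t}\in K_x$.* Given $x$ and the chosen positions, one call again suffices.

*Case 3: neither of these.* Then (a) holds, and every $x\in L$ has a high pair with $\varphi_{x,G,t}\in K_x$. There are at most $2^{s^2}n^s$ such functions. So a single one, $\varphi$, serves a set $X$ of at least $|L|/(2^{s^2}n^s)$ points. Since $0\le f_0/n^2\le1/(2n)$, every $x\in X$ satisfies

$$\varphi(x)-\min\varphi\ge\frac\kappa2-\frac1{2n},\qquad \max\varphi-\min\varphi\le\frac38+\frac1{2n}.$$

Hence (4.1) holds for $\varphi$ on $X$ when $n$ is large.

By (a), some $f_1$ has at least $2^{n-s^2}/n^{5s+2}\ge2^{n-n^\varepsilon}$ stable points in $X$. By convexity they are stable for $(1-\theta)\varphi+\theta f_1$ whenever $0<\theta\le1$. For small $\theta$, (4.1) still holds at these points. A further small perturbation makes the instance rational and without ties.

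If Case 3 occurred for only finitely many $n$, then low and high pairs of any size could be distinguished in polynomial time with polynomial advice, after padding the graph with isolated vertices. This would give $\mathrm{NP}\subset\mathrm{P/poly}$. □

For semidefinite tests no complexity assumption is needed. Let $\psi(k)$ be the least order of a linear matrix inequality whose solution set projects onto the correlation polytope

$$\mathrm{COR}_k=\mathrm{conv}\{zz^T/z\in\{0,1\}^k\}.$$

Pelleriti [22] gives graphs on $k$ vertices for which every semidefinite formulation of the maximum weight stable set problem has size $\exp(\Omega(k))$; see Kothari–Lin [9] for related bounds. The stable set polytope of such a graph is a projection of a face of $\mathrm{COR}_k$. Therefore

$$\psi(k)\ge2^{\Omega(k)}. \tag{4.2}$$

THEOREM 4.3. *There is an absolute constant $C$ such that every test of semidefinite size at most $m$ has $N(K)\ge2^n/(mn)^{C\log n}$.*

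*Proof.* Suppose that (b) holds for some $s$. The set $\mathcal B_s$ is a projection of a polyhedron with $s^2+s+1$ inequalities. Hence

$$\mathcal T=\{p\in\mathcal B_s/p\ge0\text{ on }\{0,1\}^s\}=\mathcal B_s\cap\Phi^{-1}(\Pi_x)$$

has a semidefinite description of order at most $m+2s^2$.

Let $\mathcal S$ be the polytope of nonnegative quadratic functions on $\{0,1\}^{s-1}$ with mean value 1, constant terms included. It is affinely isomorphic to the polar of $\mathrm{COR}_{s-1}$ about the barycenter of its vertices. For $g\in\mathcal S$, the function

$$p_g(z_0,z)=g(z)+g(0)(1-z_0)\Big(\sum_jz_j-1\Big)$$

is nonnegative on $\{0,1\}^s$, vanishes at the origin, and satisfies $p_g(1,\cdot)=g$. Since $\mathcal S$ is bounded, there is $\eta>0$ with $\eta p_g\in\mathcal T$ for all $g\in\mathcal S$. Thus

$$\eta\mathcal S=\{p(1,\cdot)\;/\;p\in\mathcal T,\ p(1,\cdot)\text{ has mean value }\eta\},$$

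which is a linear image of an affine section of $\mathcal T$. A polytope and its polar have semidefinite descriptions of the same order [6]. We conclude that $\psi(s-1)\le m+2s^2$.

By (4.2), this is false for $s=\lceil C_1\log(mn)\rceil$ if $C_1$ is a large enough constant. So (a) holds for this $s$. □

If (4.2) is replaced by the earlier bound $\psi(k)\ge2^{\Omega(k^{2/13})}$ of Lee–Raghavendra–Steurer [10], the same proof gives $N(K)\ge 2^{n-O(\log^{13/2}(mn)\log n)}$.

## 5. Linear Tests

The factor $\log n$ in Theorem 4.3 comes from using many equations with small entries. For linear tests we remove it by using three equations with large entries.

The first lemma is a form of the classical smoothing property of the Radon transform; see [12] for Fourier arguments of this kind. Related ideas appear in the lower bounds of Klartag–Regev [8] and Fawzi [4]. For measurable sets, $|\cdot|$ denotes volume. Put $\tau(\beta,\gamma,\omega)=\beta\cdot\omega-\gamma$.

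LEMMA 5.1. *Let $U\subset[0,1]^3\times[-1,3]$ and $V\subset[0,1]^3$ be measurable. Suppose that $|\tau|$ is bounded away from zero on $U\times V$. Then, for $\delta>0$, the part of $U\times V$ where $2\delta\le\tau\le3\delta$ has volume at most $100\,\delta^{3/2}\sqrt{|U||V|}$.*

*Proof.* Let $\nu$ be the image under $\tau$ of Lebesgue measure on $U\times V$. Its Fourier transform is

$$\hat\nu(\xi)=\int_U\exp(2\pi \mathrm i\xi\gamma)\,\widehat{1_V}(\xi\beta)\,d\beta\,d\gamma .$$

By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$|\hat\nu(\xi)|^2\le4|U|\int_{\mathbb R^3}|\widehat{1_V}(\xi\beta)|^2d\beta=4|U||V|\,|\xi|^{-3}.$$

As $\hat\nu$ is also bounded, it is integrable, and $\nu$ has a continuous density $G$. The hypothesis gives $G(0)=0$. By Fourier inversion, for $t>0$,

$$G(t)=G(t)-G(0)\le2\sqrt{|U||V|}\int_{\mathbb R}|\xi|^{-3/2}\min\{2,2\pi|\xi|t\}\,d\xi=32\sqrt{\pi t\,|U||V|}.$$

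Integrate over $[2\delta,3\delta]$ and use $32\sqrt{3\pi}<100$. □

LEMMA 5.2. *Let $W\subset\{0,\dots,q-1\}^3$. Suppose that there are nonnegative functions $\alpha_k,\lambda_k$ with*

$$(b\cdot w-b_0)^2=\sum_{k=1}^m\alpha_k(b,b_0)\,\lambda_k(w)\qquad\forall\,(b,b_0)\in\mathbb R^3\times\mathbb R,\ \forall\,w\in W. \tag{5.1}$$

*Then $|W|/q^3\le1500\,m^{3/2}q^{-1/2}$.*

*Proof.* Put $\rho=|W|/q^3$ and $\delta=9\sqrt m/q$. If $\delta>1/3$, the asserted bound exceeds 1. So assume $\delta\le1/3$.

Let a prime denote rounding each coordinate down to a multiple of $1/q$. The set $V_0=\{\omega\in[0,1)^3/q\omega'\in W\}$ has volume $\rho$. For $(\beta,\gamma)\in[0,1]^3\times[-1,3]$ and $\omega\in V_0$, define the step functions

$$\bar\alpha_k=\alpha_k(\beta'/q,\gamma'),\qquad\bar\lambda_k=\lambda_k(q\omega'),\qquad\bar\tau=\beta'\cdot\omega'-\gamma'.$$

Then $\bar\tau^2=\sum_k\bar\alpha_k\bar\lambda_k$ and $|\tau-\bar\tau|\le6/q\le\delta$.

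Let $S$ be the set of these $(\beta,\gamma,\omega)$ with $2\delta\le\tau\le3\delta$. Its volume is $\rho\delta$. On $S$ we have $\delta\le\bar\tau\le4\delta$, so some $k$ satisfies $\delta^2/m\le\bar\alpha_k\bar\lambda_k\le16\delta^2$. Hence $S$ is covered by the products $U_{kj}\times V_{kj}$, for $1\le k\le m$ and $j\in\mathbb Z$, where

$$U_{kj}=\{2^j\le\bar\alpha_k<2^{j+1}\},\qquad V_{kj}=\Big\{\omega\in V_0\;\Big/\;\frac{\delta^2}{2m}\le2^j\bar\lambda_k\le16\delta^2\Big\}.$$

On the whole of such a product, $\bar\tau^2\ge\delta^2/(2m)$. Thus $|\tau|\ge(9/\sqrt2-6)/q>0$ there, and Lemma 5.1 applies.

Fix $k$. The sets $U_{kj}$ are disjoint, so $\sum_j|U_{kj}|\le4$. Each $\omega$ lies in at most $\log_2(64m)\le6\sqrt m$ of the sets $V_{kj}$, so $\sum_j|V_{kj}|\le6\sqrt m$. Applying the Cauchy–Schwarz inequality and summing over $k$, we obtain

$$\rho\delta\le100\,\delta^{3/2}\,m\,(24\sqrt m)^{1/2}.$$

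Substituting the value of $\delta$ gives the result. □

THEOREM 5.3. *There is an absolute constant $C$ such that every test of linear size at most $m$ has*

$$N(K)\ge\frac{2^n}{C\,m^9n^{10}} .$$

*Proof.* Take $R=3$ and $q=9\cdot10^6\,m^3n^2$ in Section 3, and fix $W=W(x,i,A)$. We derive (5.1) by the duality argument of Yannakakis [26].

Let $\Pi'$ be the set of polynomials $h(u,z)$ of degree at most two, with $h(0,0)=0$, such that $f_0+h(u,z)\in\Pi_x$. It is an affine preimage of $\Pi_x$. So it is the projection of a polyhedron $\Lambda$ defined by equations and $m$ affine inequalities $\ell_k(h,\zeta)\ge0$.

Since $x$ minimizes $f_0$, we have $0\in\Pi'$. If $h\in\Pi'$, then $\theta h\in\mathcal H$ for small $\theta>0$, because $\Pi'$ is convex and $\mathcal D$ is open. Hence, for $w\in W$, the linear function $(h,\zeta)\mapsto h(1,w)$ has minimum 0 on $\Lambda$. Linear programming duality gives numbers $\lambda_k(w)\ge0$ with

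$$h(1,w)=\sum_{k=1}^m\lambda_k(w)\,\ell_k(h,\zeta)\qquad\text{on }\Lambda .$$

Given $(b,b_0)$, let $h=\theta(b\cdot z-b_0u)^2$, with $\theta>0$ so small that $f_0+h(u,z)\in\mathcal D$. This instance is minimized by $x$, so $(h,\zeta)\in\Lambda$ for some $\zeta$. Setting $\alpha_k(b,b_0)=\ell_k(h,\zeta)/\theta$ yields (5.1).

Lemma 5.2 now gives $|W|\le q^3/(2n)$. By Lemma 3.2, $N(K)\ge4|L|/(nq)^3$, which is the asserted bound. □

By Example 2.3, the dependence on $m$ is optimal apart from the exponent 9.

## 6. Concave Formulations

We now return to the question raised by [13]. The hypotheses below concern the formulation itself, and not an algorithm for it.

THEOREM 6.1. *Consider a formulation in the sense of Definition 2.1 in which $\Omega$ is a polytope and every $F_f$ is concave. Suppose that either*

(i) *$\Omega$ has at most $m$ facets and every $F_f$ is differentiable at the points $v(x)$; or*

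(ii) *every $v(x)$ is a vertex lying on at most $m$ edges, along which every $F_f$ has finite one-sided derivatives at $v(x)$.*

*Then, for some rational instance without ties, at least $2^n/(Cm^9n^{10})$ of the points $v(x)$ are local minima, where $C$ is the constant of Theorem 5.3.*

*Proof.* We work in the affine hull of $\Omega$. Fix $x$, and let $d_1,\dots,d_l$ generate the cone of feasible directions at $v=v(x)$. In case (ii) we take the edge directions. The one-sided derivative $\Delta_k(f)$ of $F_f$ at $v$ along $d_k$ is affine in $f$. Put

$$K'_x=\{f\in\mathcal D\;/\;\Delta_k(f)\ge0\ \text{ for all }k\}.$$

By Definition 2.1(iii), $K'$ is a test. Its linear size is at most $m$. This is clear in case (ii). In case (i), Farkas' lemma shows that $f\in K_x'$ exactly when $\nabla F_f(v)$, which is affine in $f$, is a nonnegative combination of the inner normals of the facets through $v$.

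By Theorem 5.3, it suffices to show that $v$ is a local minimum of $F_f$ whenever $f\in\operatorname{int}K'_x$. We first prove that, for each $k$,

$$F_f(v+\theta d_k)\ge F_f(v)\qquad\text{for all small }\theta>0. \tag{6.1}$$

If $\Delta_k$ is not identically zero, it is positive on $\operatorname{int}K'_x$, and (6.1) follows.

Suppose that $\Delta_k\equiv0$. The instances of $\mathcal D$ minimized by $x$ have nonempty interior, so they contain an affine basis of the space of instances. For $g$ in this basis, $\theta\mapsto F_g(v+\theta d_k)$ is concave, has slope zero at 0, and has a local minimum there. It is therefore constant on an interval $[0,\theta_0]$, which can be taken common to the basis. By Definition 2.1(ii), the same holds for $f$. This proves (6.1).

For small $\theta>0$, the convex hull of $v$ and the points $v+\theta d_k$ is a neighborhood of $v$ in $\Omega$. By concavity, $F_f\ge F_f(v)$ on it. □

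In particular, such a formulation with $m=2^{o(n)}$ has $2^{n-o(n)}$ integer local minima on some instance. The next example shows that the trade-off has the right form.

EXAMPLE 6.2. Let $(\lambda_a)_{a\in\{0,1\}^k}$ be a probability vector, and put $y_j=\sum_a\lambda_aa_j$ for $j\le k$. For $j>k$, take variables $y_j\in[0,1]$ and $\eta_{ij}$ $(i<j)$ with

$$\max\{0,y_i+y_j-1\}\le\eta_{ij}\le\min\{y_i,y_j\}.$$

This polytope has at most $2^k+2n^2$ facets, and $v(x)$ is its unique point with $y=x$. Consider the concave quadratic function

$$F_f=\sum_a\lambda_af(a,0)+\sum_{j>k}\Big(c_jy_j+\sum_{i<j}c_{ij}\eta_{ij}\Big)+2n\sum_{j>k}y_j(1-y_j).$$

Round each $y_j$, $j>k$, to a nearest integer $\bar y_j$. The linear part differs from $\sum_a\lambda_af(a,\bar y)$ by at most $n\sum_{j>k}|y_j-\bar y_j|$, and the penalty is at least this large. So $F_f\ge\min f$, and we have a formulation.

If $x$ and $x'$ agree in their last $n-k$ coordinates, $F_f$ is affine on the segment from $v(x)$ to $v(x')$. Hence, for an instance without ties, at most $2^{n-k}$ of the points $v(x)$ are local minima. For $4n^2\le m\le2^n$, this gives at most $m$ facets and at most $2^{n+2}/m$ integer local minima.

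EXAMPLE 6.3. Differentiability cannot be dropped from (i). For $f\in\mathcal D$, the objective of Michelon's problem $(DCP)$,

$$D_f(y)=\sum_j c_jy_j+\sum_{j<k} c_{jk}\min\{y_j,y_k\},$$

is concave and positively homogeneous. Take

$$\Omega=\{(y,y',\lambda)\;/\;0\le y_j\le\lambda,\ 0\le y'_j\le1-\lambda\},\qquad F_f=D_f(y)+D_f(y'),$$

with $v(x)=(x,0,1)$. Then $\Omega$ has $4n$ facets and $F_f\ge\min f$. On the segment from $v(x)$ to $(0,x',0)$, the objective equals $\lambda f(x)+(1-\lambda)f(x')$. So $v(x)$ is a local minimum only if $x$ solves $(P)$. Recognizing a local minimum is then the same as recognizing a global one, in agreement with Theorem 4.1.

## 7. Conclusion

For formulations which are affine in the coefficients, the worst-case number of local minima can be reduced substantially only by making local optimality hard to check. With linear tests, and with differentiable concave formulations, a description of size $m$ divides the $2^n$ candidates by at most a polynomial in $m$ and $n$. Partial enumeration already achieves a polynomial reduction. The count proposed in [13] should therefore be read together with the cost of recognizing a local minimum.

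Our bounds concern the worst case, and we have not estimated the encoding length of the instances. The local minima are shown to be far from optimal only in Theorem 4.2. We leave open whether the factor $\log n$ in Theorem 4.3 is needed, and what happens when the formulation depends on the coefficients through an arbitrary polynomial-time computation.
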